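\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{Two-Timescale Linear Stochastic Approximation:\\ When Does Timescale Separation Work?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analyses of two-timescale stochastic approximation usually take both stepsizes small. We fix the fast stepsize $\beta$ at any value for which the fast recursion alone is almost surely exponentially stable, and ask whether a small slow stepsize $\alpha$ is then enough. For linear recursions with bounded i.i.d.\ or finite-state Markovian noise, the answer depends on the moment index $\kappa=\kappa(\beta)$ of the fast recursion, with thresholds at $2$, $1$ and $1/2$. If $\kappa>1$ and the averaged dynamics are stable, the slow iterate concentrates as $\alpha\to0$. Its fluctuations are Gaussian at scale $\sqrt\alpha$ when $\kappa>2$ and, under a Kesten-type tail condition, $\kappa$-stable at scale $\alpha^{1-1/\kappa}$ when $1<\kappa<2$. If $\kappa<1$, averaging fails. For nondegenerate systems with uniformly invertible fast updates and Kesten tails, slow volumes grow at rate $(\lambda+o(1))\alpha^\kappa$, with an explicit $\lambda$ that does not depend on the slow iterate's own drift. When the tails are symmetric, $\lambda>0$, so the iteration diverges for \emph{every} small $\alpha$. If $\kappa<1/2$, every nondegenerate, uniformly invertible system diverges for some arbitrarily small values of $\alpha$, without any tail or symmetry condition. The constant $1/2$ is sharp.
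\end{abstract}

\section{Introduction}

Two-timescale stochastic approximation (TTSA) solves a pair of equations $F(x,y)=0$, $G(x,y)=0$ from noisy evaluations through the updates
\begin{equation}\label{eq:ttsa}
\begin{aligned}
x_{t+1}&=x_t-\alpha\,(F(x_t,y_t)+w^x(x_t,y_t;\xi_t)),\\
y_{t+1}&=y_t-\beta\,(G(x_t,y_t)+w^y(x_t,y_t;\xi_t)).
\end{aligned}
\end{equation}
Gradient temporal-difference learning, actor-critic methods and single-loop bilevel methods have this form. Their design rests on the principle of timescale separation \cite{borkar}. One checks that the fast iterate is stable when $x$ is frozen, and that the slow iterate is stable when $y$ is averaged out. One then takes $\alpha$ small enough.

Kwon, Dotson, Chen and Xie \cite{kwon} gave a strong form of this principle for linear TTSA with constant stepsizes. Once $\beta$ is below a problem-dependent threshold, the slow iterate has variance $O(\alpha)$, even when $\alpha\ll\beta^2$. At leading order the fast stepsize only shifts its mean. This suggests taking $\beta$ as large as the fast recursion tolerates, and controlling the fluctuations by $\alpha$ alone.

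This paper studies how far that suggestion is correct. We keep $\beta$ fixed and let $\alpha\to0$. The relevant quantity is the moment index $\kappa(\beta)$, the supremum of the orders $s$ for which the frozen fast recursion contracts in $s$-th moment. That recursion forgets its initial point exponentially fast, almost surely, exactly when $\kappa>0$. Mean-square analyses concern the case $\kappa>2$.

\paragraph{Our Contributions.} We consider linear TTSA in any dimensions, with bounded i.i.d.\ or finite-state Markovian noise.
\begin{itemize}
\item \emph{Separation works for $\kappa>1$.} If the averaged dynamics are stable, the coupled iteration is stable for small $\alpha$ and the slow iterate concentrates (Theorem~\ref{thm:avg}). The $\sqrt\alpha$ scale of \cite{kwon} persists for all $\kappa>2$. For $1<\kappa<2$ and Kesten tails, it is replaced by $\alpha^{1-1/\kappa}$, with a $\kappa$-stable limit law (Theorem~\ref{thm:limit}).
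\item \emph{A different law holds for $\kappa<1$.} For nondegenerate systems with uniformly invertible fast updates and Kesten tails, the sum of the $\dim x$ largest Lyapunov exponents is $(\lambda+o(1))\alpha^\kappa$, and we compute $\lambda$ (Theorem~\ref{thm:dh}). The drift of $x$ on itself plays no role. For symmetric tails $\lambda>0$. This identifies $\kappa=1$ as the exact threshold for a broad class of i.i.d.\ models (Corollary~\ref{cor:iid}).
\item \emph{There is a universal barrier at $\kappa=1/2$.} Below it, no nondegenerate system with uniformly invertible fast updates is stable for all small $\alpha$ (Theorem~\ref{thm:half}). No tail or symmetry assumption is needed. For each $\kappa\in(1/2,1)$, some such system is stable for all small $\alpha$.
\end{itemize}
In particular, separating the timescales can do harm. Section~\ref{sec:ex} gives a system that satisfies the usual Hurwitz conditions, is stable at $\alpha=\beta$, and diverges for all small $\alpha$.

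\subsection{Related Work}

\paragraph{TTSA with Small Stepsizes.} For diminishing stepsizes, the Gaussian behavior of linear TTSA goes back to \cite{konda}, with finite-time versions in \cite{kaledin,butyrin}. Constant stepsizes were studied in \cite{kwon}, following the single-timescale work \cite{huo}. Recent papers extend the bias analysis to nonlinear TTSA \cite{lamouri,madhu}. All of these take the fast stepsize small. A fast iterate with fixed stepsize can also be treated as controlled Markovian noise, provided that it has enough moments \cite{bmp}. Theorem~\ref{thm:avg} uses the Poisson-equation method of that literature. We regard it, and the Gaussian limit, as the expected part of the picture.

\paragraph{Heavy Tails from Multiplicative Noise.} Power tails of random affine recursions are due to Kesten \cite{kesten}; we use the versions in \cite{goldie,glp}. They were brought to stochastic gradient methods in \cite{gsz,hm}. Stable limits for partial sums of one such recursion appear in \cite{ggl}. In TTSA these sums feed back into the recursion that generates them, and this feedback is what causes divergence.

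\paragraph{Singular Lyapunov Exponents.} Derrida and Hilhorst \cite{dh} predicted that products of the positive matrices $\left(\begin{smallmatrix}1&\epsilon\\ \epsilon Z&Z\end{smallmatrix}\right)$ have Lyapunov exponent asymptotic to $C\epsilon^{2\kappa}$ when $\E Z^\kappa=1$ and $\kappa\in(0,1)$. This was proved in \cite{ggg} for i.i.d.\ $Z$ with a smooth, compactly supported density; see also \cite{havret}. Theorem~\ref{thm:dh} is a law of this type for signed block matrices, where the sign of the constant becomes the main question. Its factor $\cos\pi\kappa$ can be anticipated by continuing the formulas for solvable diffusion models \cite{bouchaud,cgg} to imaginary $\epsilon$. Our proofs adapt standard contraction and regularity arguments for random matrices \cite{bl,fk}, and Herman's use of subharmonicity \cite{herman}.

\section{Problem Setup}\label{sec:setup}

Let $x\in\R^{d_x}$ and $y\in\R^{d_y}$. Since $\beta$ is fixed, we absorb it into the coefficients and write linear TTSA as
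\begin{equation}\label{eq:lin}
x_{t+1}=x_t-\alpha(A_tx_t+K_ty_t+a_t),\qquad y_{t+1}=M_ty_t+B_tx_t+b_t .
\end{equation}
In the notation of \cite{kwon}, with mean matrices $J_{ik}$ and centered noises $W_{ik}=W_{ik}(\xi_t)$,
\[
A_t=J_{11}+W_{11},\quad K_t=J_{12}+W_{12},\quad B_t=-\beta(J_{21}+W_{21}),\quad M_t=I-\beta(J_{22}+W_{22}).
\]

\begin{assumption}\label{as:noise}
The coefficients in \eqref{eq:lin} are bounded functions of a Markov chain $\xi_t$. The law of $\xi_t$ given the past depends only on a label $\eta_t=\eta(\xi_{t-1})$ with finitely many values. The chain $(\eta_t)$ is irreducible and aperiodic.
\end{assumption}

This covers ergodic finite-state chains and, with a single label, any i.i.d.\ sequence. We work with the stationary sequence $(\xi_t)_{t\in\mathbb Z}$. Put $\F_t=\sigma(\xi_s:s<t)$, and write $\PP_j,\E_j$ for conditioning on $\eta_0=j$. With $M_{t:s}=M_{t-1}\cdots M_s$, define
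\[
\Lambda(s)=\lim_{k\to\infty}\frac1k\log\max_j\E_j|M_{k:0}|^s,\qquad \kappa=\sup\{s>0:\Lambda(s)<0\}.
\]
The limit exists by submultiplicativity, and $\Lambda<0$ on $(0,\kappa)$ by Jensen's inequality.

\begin{assumption}\label{as:fast}
$\kappa\in(0,\infty]$. Equivalently, $|M_{k:0}|\to0$ exponentially fast almost surely.
\end{assumption}

The following series then converge, and have finite moments of every order below $\kappa$:
\[
R_t=\sum_{s<t}M_{t:s+1}B_s,\qquad r_t=\sum_{s<t}M_{t:s+1}b_s,\qquad \ell_t=\sum_{s\ge t}K_sM_{s:t}.
\]
With $x$ frozen, the stationary fast iterate is $R_tx+r_t$. The matrix $\ell_t=K_t+\ell_{t+1}M_t$ measures the total future effect of a change in $y_t$ on the slow update. The first two assumptions are in force throughout. The next two are used only where stated.

\begin{assumption}[Invertibility and nondegeneracy]\label{as:nd}
The matrices $M_t$ have uniformly bounded inverses. Under each $\PP_j$, the minors of $\ell_0$ of all orders, including the constant $1$, are linearly independent random variables, and $u^\top R_0$ is nonconstant for every $u\ne0$.
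\end{assumption}

For $d_x=d_y=1$, the second sentence only says that $\ell_0$ and $R_0$ are nonconstant given the label. Some such condition is needed to exclude triangular systems, which have no feedback.

\begin{assumption}[Kesten tails]\label{as:tail}
(a) For each $j$, $t^\kappa\PP_j(\ell_0/t\in\cdot)$ converges as $t\to\infty$, against bounded continuous functions vanishing near $0$, to a measure $\nu_j$ that is finite away from $0$ and not carried by a hyperplane. (b) $\liminf_{t\to\infty}t^\kappa\PP(|R_0|>t)>0$.
\end{assumption}

Such a limit has the polar form $\nu_j=\kappa r^{-1-\kappa}dr\,\sigma_j(d\theta)$, with $\sigma_j$ a finite measure on matrices of norm one. For i.i.d.\ noise, Assumption~\ref{as:tail} follows from the usual conditions of Kesten's theory.

\begin{lemma}\label{lem:kesten}
Let the noise be i.i.d., let Assumption~\ref{as:nd} hold, and let $\kappa$ be finite and not an integer. Suppose that
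\begin{quote}
\textup{(K)} either $d_y=1$ and $\log|M_0|$ is non-arithmetic, or $d_y\ge2$ and the support of $M_0$ generates a strongly irreducible semigroup containing a matrix with a simple dominant eigenvalue.
\end{quote}
Then Assumption~\ref{as:tail} holds, and the lower bound in (b) also holds for $R_0x+r_0$ whenever this vector is nonconstant. If the support of $M_0$ preserves no proper convex cone, then $\nu$ is symmetric. For $d_y=1$ this last condition means $\PP(M_0<0)>0$.
\end{lemma}

In the coordinates $(x/\alpha,y)$, the linear part of \eqref{eq:lin} is
\[
T_t(\alpha)=\begin{pmatrix}I-\alpha A_t&-K_t\\ \alpha B_t&M_t\end{pmatrix}.
\]
Let $\gamma(\alpha)=\lim n^{-1}\log|T_{n:0}(\alpha)|$ be its top Lyapunov exponent, and let $\Gamma(\alpha)=\lim n^{-1}\log|\wedge^{d_x}T_{n:0}(\alpha)|$ be the sum of the $d_x$ largest exponents. Both limits are almost sure and deterministic. We have $\Gamma\le d_x\gamma$, with equality if $d_x=1$.

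We call the iteration \emph{stable} if $\gamma<0$ and \emph{divergent} if $\gamma>0$. In the second case $|(x_n,y_n)|\to\infty$ exponentially, almost surely, from Lebesgue-almost every initial point. Indeed, given the noise, the initial points in a fixed ball for which $|(x_n,y_n)|\le e^{-\epsilon n}|T_{n:0}|$ have volume $O(e^{-\epsilon n})$, and Borel--Cantelli applies.

\paragraph{Notation.} We write $|\cdot|$ for Euclidean and operator norms, $\|\cdot\|_p$ for the $L^p$ norm, and $s_1\ge s_2\ge\cdots$ for singular values. Constants $C,c>0$ and $\varrho\in(0,1)$ may change between lines. They may depend on the model, on $\beta$ and on fixed moment orders, but not on $\alpha$ or time.

\section{Main Results}

\subsection{Averaging Holds When $\kappa>1$}

For $\kappa>1$ the frozen fast iterate has a mean, so the averaged slow matrix and its equilibrium can be defined:
\[
\Delta_\beta=\E[A_0+K_0R_0],\qquad x_\beta=-\Delta_\beta^{-1}\E[a_0+K_0r_0].
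\]
For i.i.d.\ noise these equal $\Delta=J_{11}-J_{12}J_{22}^{-1}J_{21}$ and the true solution $x^*$. For Markovian noise, $x_\beta-x^*$ is the bias whose first-order term in $\beta$ was studied in \cite{kwon}.

\begin{theorem}\label{thm:avg}
Suppose that $\kappa>1$ and $-\Delta_\beta$ is Hurwitz. Fix $p\in(1,\kappa)$ and put $q=\min(p,2)$. For all small $\alpha$, we have $\gamma(\alpha)\le-c\alpha$ and, from any deterministic initial point,
\[
\|x_t-x_\beta\|_p\le Ce^{-c\alpha t}(|x_0-x_\beta|+|y_0|)+C\alpha^{1-1/q}.
\]
The recursion has a unique stationary solution, whose slow component satisfies $\|x_\infty-x_\beta\|_p\le C\alpha^{1-1/q}$.
\end{theorem}

\begin{theorem}\label{thm:limit}
Suppose that $\kappa>1$ and $-\Delta_\beta$ is Hurwitz. Let $\bar y_t=R_tx_\beta+r_t$ and let $\alpha\to0$.
\begin{enumerate}
\item[(a)] If $\kappa>2$, then $\alpha^{-1/2}(x_\infty-x_\beta)\Rightarrow N(0,\Sigma)$. Here $\Delta_\beta\Sigma+\Sigma\Delta_\beta^\top$ equals the long-run covariance of $A_tx_\beta+K_t\bar y_t+a_t$.
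\item[(b)] If $\kappa<2$ and Assumption~\ref{as:tail}(a) holds, then $\alpha^{-(1-1/\kappa)}(x_\infty-x_\beta)$ converges to the $\kappa$-stable law with characteristic function $v\mapsto\exp\int_0^\infty\Psi(-e^{-u\Delta_\beta^\top}v)\,du$, where
\[
\Psi(h)=\E\int\big[\phi(h^\top U\bar y_1)-\phi(h^\top UM_0\bar y_0)\big]\nu_{\eta_1}(dU),\qquad \phi(u)=e^{\ii u}-1-\ii u .
\]
If $\liminf t^\kappa\PP(|\bar y_0|>t)>0$, this law is nondegenerate in every direction.
\end{enumerate}
\end{theorem}

Thus for $1<\kappa<2$ the fast stepsize changes the \emph{exponent} of $\alpha$, although the noise is bounded.

\subsection{Averaging Fails When $\kappa<1$}

For $Y\in\R^{d_y\times d_x}$ define
\begin{equation}\label{eq:Phi}
\Phi_j(Y)=\frac{\pi}{\sin\pi\kappa}\int\sum_{\mu}|\mu|^\kappa\cos(\kappa\arg\mu)\,\sigma_j(d\theta),
\end{equation}
where $\mu$ runs over the eigenvalues of $-\theta Y$ with multiplicity, and $\arg\mu\in(-\pi,\pi]$.

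\begin{theorem}\label{thm:dh}
Suppose that $\kappa<1$ and Assumptions~\ref{as:nd} and \ref{as:tail} hold. Then
\[
\lim_{\alpha\downarrow0}\frac{\Gamma(\alpha)}{\alpha^\kappa}=\lambda:=\E\big[\Phi_{\eta_1}(R_1)-\Phi_{\eta_1}(M_0R_0)\big].
\]
\begin{enumerate}
\item[(a)] If every $\nu_j$ is symmetric, or if $\kappa<1/2$, then $\lambda>0$, so the iteration is divergent for all small $\alpha$.
\item[(b)] If $d_x=1$, then
\[
\lambda=\frac{\pi}{\sin\pi\kappa}(c_-+c_+\cos\pi\kappa),\qquad c_\pm=\E\int\big[(\theta R_1)_\pm^\kappa-(\theta M_0R_0)_\pm^\kappa\big]\sigma_{\eta_1}(d\theta),
\]
with $c_\pm\ge0$ and $c_++c_->0$. For small $\alpha$ the iteration is stable if $\lambda<0$ and divergent if $\lambda>0$.
\end{enumerate}
\end{theorem}

The constant $\lambda$ does not involve $A_t$. In case (a), adding any fixed amount of regularization to the slow update therefore does not restore stability as $\alpha\to0$. Combining Lemma~\ref{lem:kesten} with Theorems~\ref{thm:avg} and \ref{thm:dh} gives an exact threshold.

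\begin{corollary}\label{cor:iid}
Let the noise be i.i.d.\ and let $-\Delta$ be Hurwitz. Suppose that Assumption~\ref{as:nd} and \textup{(K)} hold, and that the support of $M_0$ preserves no proper convex cone. Then, for all small $\alpha$, the iteration is stable if $\kappa>1$ and divergent if $0<\kappa<1$.
\end{corollary}

\subsection{A Universal Barrier at $\kappa=1/2$}

The last theorem dispenses with Assumption~\ref{as:tail}. It covers, for example, arithmetic multipliers, whose tails need not have a limit.

\begin{theorem}\label{thm:half}
Suppose that $\kappa<1/2$ and Assumption~\ref{as:nd} holds. Then the iteration is divergent for arbitrarily small values of $\alpha$. More precisely,
\[
\limsup_{r\downarrow0}\frac1{\log(1/r)}\int_r^1\mathbf 1\{\gamma(\alpha)>0\}\frac{d\alpha}\alpha\ \ge\ 1-2\kappa .
\]
\end{theorem}

\begin{remark}
We do not treat $\kappa=1$, or the limit law at $\kappa=2$. When $d_x>1$, a negative $\lambda$ gives contraction of volumes but does not by itself give stability. For Markovian noise, Assumption~\ref{as:tail} is a hypothesis that we do not derive from conditions on the coefficients. Theorems~\ref{thm:avg}, \ref{thm:limit}(a) and \ref{thm:half} do not use it.
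\end{remark}

\section{Examples}\label{sec:ex}

\paragraph{A Least-Squares Fast Iterate.} Let $\xi_t$ be i.i.d.\ and uniform on $\{2,9\}$, let $\epsilon>0$, and consider
\[
x_{t+1}=x_t-\alpha(x_t+\epsilon y_t),\qquad y_{t+1}=y_t-\beta(\xi_ty_t-x_t-1).
\]
Here $J_{22}=11/2$ and $\Delta=1+2\epsilon/11$ are positive. With $M=1-\beta\xi$, the conditions $\E M^2<1$, $\E|M|<1$ and $\E\log|M|<0$ read $\beta<22/85$, $\beta<2/7$ and $\beta<11/18$. The variables $\ell_0$, $R_0$ and $R_0x^*+r_0$ are nonconstant. For $\beta\in(22/85,11/18)$ we have $\PP(M<0)>0$, and invertibility and (K) hold outside a countable set of $\beta$. Outside that set, our results give the following behavior for small $\alpha$.
\begin{center}
\begin{tabular}{lll}
\hline
Fast stepsize & Index & Behavior\\ \hline
$0<\beta<22/85$ & $\kappa>2$ & stable, Gaussian error at scale $\alpha^{1/2}$\\
$22/85<\beta<2/7$ & $1<\kappa<2$ & stable, $\kappa$-stable error at scale $\alpha^{1-1/\kappa}$\\
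$2/7<\beta<11/18$ & $0<\kappa<1$ & divergent, at a rate of order $\alpha^\kappa$\\ \hline
\end{tabular}
\end{center}
Separation thus fails on more than half of the range in which the fast recursion is stable.

Now take $\beta=1/3$, so that $M\in\{1/3,-2\}$ and (K) holds. At $\alpha=\beta$ and $\epsilon=0$ the system is triangular, with $\gamma=\frac12\log\frac23<0$. The exponent $\gamma=\inf_n n^{-1}\E\log|T_{n:0}|$ is upper semicontinuous in $\epsilon$. Hence, for any fixed small $\epsilon>0$, the iteration is stable at $\alpha=\beta$ and divergent for all small $\alpha$.

\paragraph{Sharpness of $1/2$.} Given $\kappa\in(1/2,1)$, take $d_x=d_y=1$, $B_t=K_t=1$, and i.i.d.\ $M_t\in\{1/3,2\}$ with $\E M_0^\kappa=1$. Assumption~\ref{as:nd} and (K) hold. Since $\ell_0,R_0>0$, we have $c_-=0$ and $\lambda=\pi c_+\cot\pi\kappa<0$. The iteration is stable for all small $\alpha$, whatever $A_t$ is.

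\section{Analysis}

This section explains the ideas informally. Complete proofs are in the appendices.

\subsection{Proof Outline of Theorems~\ref{thm:avg} and \ref{thm:limit}}
We correct $x_t$ by the expected future effect of $y_t$. The corrected variable follows a stable linear recursion driven by martingale differences, and any moment above the first controls it. The limit laws come from replacing $y_t$ in these differences by the frozen iterate.

\subsection{Proof Outline of Theorem~\ref{thm:dh}}
About once in $\alpha^{-\kappa}$ steps, the fast iterate has a burst of relative size $1/\alpha$. For $d_x=1$, the burst multiplies $x$ by $1-u$, where $u$ has intensity $\kappa c_\pm|u|^{-1-\kappa}du$. When $\kappa<1$, these jumps arrive before the drift can act. Jumps with $u<0$ push $x$ outwards. Jumps with $u>0$ are restoring but may overshoot, and
\[
\int_0^\infty\log|1-u|\,\kappa u^{-1-\kappa}du=\pi\cot\pi\kappa
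\]
changes sign at $\kappa=1/2$. The proof does not isolate individual bursts. It uses a substitute for log-volume that is an exact martingale when $\alpha=0$, and computes its drift when $\alpha>0$.

\subsection{Proof Outline of Theorem~\ref{thm:half}}
The determinant of the slow block after $n$ steps is a polynomial in $\alpha$ of degree $O(n)$. Its derivative at $0$ is a heavy-tailed sum of size about $n^{1/\kappa}$. By Markov's polynomial inequality, a polynomial of degree $O(n)$ that is bounded on $[0,\alpha_0]$ has derivative $O(n^2)$. Stability should therefore force $1/\kappa\le2$. To make this rigorous, we bound expected finite-time growth by $n\Gamma(\alpha)+O(1)$, uniformly in $\alpha$. We then replace Markov's inequality by Beurling's estimate for subharmonic functions.

\appendix

\section{Technical Lemmas}\label{app:tech}

The lemmas of this section are proved in Appendix~\ref{app:techproof}. We often use two bounds. For $0<s<\kappa$, and for martingale differences $m_t$ with $p>1$ and $q=\min(p,2)$,
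\begin{equation}\label{eq:basic}
\E_j|M_{k:0}|^s\le C\varrho^k,\qquad \Big\|\sum m_t\Big\|_p\le C\Big(\sum\|m_t\|_p^q\Big)^{1/q}.
\end{equation}
The second follows from Burkholder's inequality. Assumption~\ref{as:tail}(a) also gives $\PP_j(|\ell_0|>t)\le Ct^{-\kappa}$.

\begin{lemma}\label{lem:pos}
Let Assumption~\ref{as:tail}(a) hold. Let $Y_t$ be the stationary solution of $Y_{t+1}=M_tY_t+Q_t$, where $Q_t$ is a bounded vector or matrix function of $\xi_t$. Let $H_j(Y)=\int f(UY)\nu_j(dU)$ converge absolutely, with $f$ real and $f(0)=0$. Suppose that for some $\vartheta\in(0,\kappa]$,
\begin{equation}\label{eq:hold}
|H_j(Y)-H_j(Y')|\le C|Y-Y'|^\vartheta(|Y|+|Y'|)^{\kappa-\vartheta}.
\end{equation}
Then $\E[H_{\eta_1}(Y_1)-H_{\eta_1}(M_0Y_0)]$ is finite. It is nonnegative if all $H_j\ge0$. It is positive if all $H_j$ are positive away from $0$ and $\liminf t^\kappa\PP(|Y_0|>t)>0$.
\end{lemma}

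Let $\V=\wedge^{d_x}\R^{d_x+d_y}$ and $\bT_t(\alpha)=\wedge^{d_x}T_t(\alpha)$. Under Assumption~\ref{as:nd}, these maps and their inverses are uniformly bounded for small $|\alpha|$. A vector in $\V$ is \emph{decomposable} if it is the wedge product of the columns of a matrix $\binom XY$. We write $[Y]$ for this vector when $X=I$, and put $\mathbf e=[0]$. Then $\bT_t(0)\mathbf e=\mathbf e$. Let $\dist$ be the sine of the angle between two lines in $\V$, and let $D(w)=\dist(w,\mathbf e)$. Since $|[Y]|^2=\det(I+Y^\top Y)$, we have $D([Y])\asymp\min(|Y|,1)$.

Let $Z_t$ be the linear functional on $\V$ that equals $\det(X-\ell_tY)$ on decomposable vectors. Up to sign, its coordinates are the minors of $\ell_t$. With $\ell^{(k)}=\sum_{0\le s<k}K_sM_{s:0}$,
\begin{equation}\label{eq:tri}
T_{k:0}(0)=\begin{pmatrix}I&-\ell^{(k)}\\0&M_{k:0}\end{pmatrix},\qquad Z_0(w)=Z_k(\bT_{k:0}(0)w).
\end{equation}
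By \eqref{eq:basic} and Borel--Cantelli, almost surely $\bT_{k:0}(0)$ is eventually within $e^{-ck}$ of the rank-one map $w\mapsto Z_0(w)\mathbf e$.

\begin{lemma}\label{lem:anti}
Let Assumption~\ref{as:nd} hold. Uniformly in $j$ and in unit $w\in\V$, we have $\PP_j(|Z_0(w)|\le\delta)\to0$ as $\delta\to0$, and $D(\bT_{k:0}(0)w)\to0$ in $\PP_j$-probability as $k\to\infty$.
\end{lemma}

\begin{lemma}\label{lem:finite}
Let Assumption~\ref{as:nd} hold. There is $\alpha_0>0$ such that $\big|\E\log|\bT_{n:0}(\alpha)\mathbf e|-n\Gamma(\alpha)\big|\le C$ for all $n\ge1$ and $\alpha\in[0,\alpha_0]$.
\end{lemma}

\begin{lemma}\label{lem:reg}
Let $\kappa<1$, let Assumptions~\ref{as:nd} and \ref{as:tail} hold, and put $\psi_j(w)=\E_j\log|Z_0(w)|$. There are $\vartheta\in(0,\kappa)$ and $\delta_0>0$ such that the following hold for decomposable $w,w'$ with $|w|=1$ and $h=|w-w'|\le1/4$.
\begin{enumerate}
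\item[(i)] $\PP_j(|Z_0(w)|\le\delta)\le CD(w)^\kappa\delta^{3\vartheta}$ for $\delta\le\delta_0$.
\item[(ii)] $|\psi_j(w)|\le C$ and $|\psi_j(w)-\psi_j(w')|\le Ch^\vartheta(D(w)+h)^{\kappa-\vartheta}$.
\item[(iii)] For each $s\in(0,\kappa)$ and all small $\alpha$, $\sup_t\E D(\bT_{t:0}(\alpha)\mathbf e)^s\le C\alpha^s$.
\end{enumerate}
\end{lemma}

\section{Proof of Main Theorems}

\subsection{Proof of Theorem~\ref{thm:avg}}

Translate $x$ so that $x_\beta=0$. This changes $a_t,b_t$ and gives $r_t=\bar y_t$. Let $\bar\ell_t=\E[\ell_t|\F_t]$, which is a function of $\eta_t$. Shifting each term of the series in time gives $\E[K_0R_0]=\E[\bar\ell_1B_0]$ and $\E[K_0r_0]=\E[\bar\ell_1b_0]$. The Poisson equation of the finite chain $(\eta_t)$ therefore provides $G_t=G(\eta_t)$ and $g_t=g(\eta_t)$ such that
\begin{gather*}
N_t=K_t+\bar\ell_{t+1}M_t-\bar\ell_t,\qquad N_t'=A_t+\bar\ell_{t+1}B_t-\Delta_\beta+G_{t+1}-G_t,\\
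N_t''=a_t+\bar\ell_{t+1}b_t+g_{t+1}-g_t
\end{gather*}
are bounded and have mean zero given $\F_t$. Put $u_t=x_t-\alpha(\bar\ell_ty_t+G_tx_t+g_t)$ and $m_t=N_ty_t+N_t'x_t+N_t''$. Substituting \eqref{eq:lin} gives $u_{t+1}-u_t=-\alpha[\Delta_\beta x_t+m_t+G_{t+1}(x_{t+1}-x_t)]$. Thus
\begin{equation}\label{eq:u}
u_{t+1}=(I-\alpha\Delta_\beta)u_t-\alpha m_t+\alpha^2\rho_t,\qquad |m_t|+|\rho_t|+\frac{|x_t-u_t|}\alpha\le C(\iota+|x_t|+|y_t|),
\end{equation}
with $\iota=1$. For the homogeneous recursion ($a_t=b_t=0$), the same holds with $\iota=0$.

Choose $c$ such that $|(I-\alpha\Delta_\beta)^k|\le Ce^{-2c\alpha k}$ for small $\alpha$. Set
\[
\omega_t=e^{-c\alpha t}(|x_0|+|y_0|)+\iota\alpha^{1-1/q},\qquad \Theta_n=\max_{t\le n}\|x_t\|_p/\omega_t .
\]
Unroll the fast recursion and use \eqref{eq:basic} conditionally. For $t\le n$ and small $\alpha$,
\[
\|y_t\|_p\le C\varrho^t|y_0|+C\sum_{s<t}\varrho^{t-s}(\iota+\|x_s\|_p)\le C\iota+C(1+\Theta_n)\omega_t .
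\]
Next unroll \eqref{eq:u}. The martingale bound and $\omega_s\le e^{c\alpha(t-s)}\omega_t$ give
\[
\|x_t\|_p\le C\omega_t+C\alpha^{1-1/q}\big(\iota+(1+\Theta_n)\omega_t\big).
\]
Hence $\Theta_n\le C+C\alpha^{1-1/q}\Theta_n$. Since $\Theta_n$ is finite, $\Theta_n\le C$ for small $\alpha$.

The case $\iota=1$ is the stated bound. The case $\iota=0$ shows that the homogeneous propagator has $L^p$ norm at most $Ce^{-c\alpha t}$, under $\PP$ and hence under each $\PP_j$. So $\gamma\le-c\alpha$, and the runs started from $0$ at time $-n$ converge in $L^p$ to a stationary solution that obeys the bound. The difference of two stationary solutions tends to zero almost surely, which gives uniqueness. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

We keep the translation above. For the stationary solution, $\|y_t-r_t\|_p\le C\|x_t\|_p\le C\alpha^{1-1/q}$. Thus $m_t$ is within $C\alpha^{1-1/q}$ in $L^p$ of the stationary martingale difference
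\[
\zeta_t=N_tr_t+N_t''=K_tr_t+a_t+\chi_{t+1}-\chi_t,\qquad \chi_t=\bar\ell_tr_t+g_t .
\]
By \eqref{eq:u} and \eqref{eq:basic}, the stationary solution at time $0$ satisfies
\begin{equation}\label{eq:filter}
x_\infty=-\alpha\sum_{k\ge0}(I-\alpha\Delta_\beta)^k\zeta_{-k-1}+O_{L^p}(\alpha^{2-2/q}).
\end{equation}

\paragraph{Part (a).} Take $p\in(2,\kappa)$, and apply the martingale central limit theorem to \eqref{eq:filter} divided by $\sqrt\alpha$. The $p$-th moment gives the Lindeberg condition. By the ergodic theorem and summation by parts, the conditional covariance converges to $\int_0^\infty e^{-u\Delta_\beta}\E[\zeta_0\zeta_0^\top]e^{-u\Delta_\beta^\top}du=\Sigma$.

\paragraph{Part (b): one block.} Let $y^\circ_0=0$ and $y^\circ_{t+1}=M_ty^\circ_t+b_t$. Put $S_n=\sum_{t<n}(K_ty^\circ_t+a_t)$ and $\tilde S_n=S_n-\E[S_n|\F_0]$. Since $r_t-y_t^\circ=M_{t:0}r_0$, we have $\|S_n-\sum_{t<n}\zeta_t\|_p\le C$. It follows that
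\begin{equation}\label{eq:block0}
|\E_jS_n|\le C,\qquad\Big\|\tilde S_n-\sum_{t<n}\zeta_t\Big\|_p\le C,\qquad\|\tilde S_n\|_p\le Cn^{1/p}.
\end{equation}
We claim that for every $j$, as $n\to\infty$ and $h\to0$,
\begin{equation}\label{eq:block}
\E_je^{\ii h^\top\tilde S_n}=1+n\Psi(h)+o(n|h|^\kappa)+O(n^{1-1/p}|h|^p+n^2|h|^2).
\end{equation}
The left side is $1+\E_j\phi(h^\top\tilde S_n)$. Let $V_t=S_t+\ell_ty_t^\circ$. We have $\|V_n-\tilde S_n\|_p\le C$ and $|\phi'(u)|\le\min(2,|u|)\le2|u|^{p-1}$. By H\"older's inequality, replacing $\tilde S_n$ by $V_n$ costs $O(n^{1-1/p}|h|^p)$.

We now telescope $\phi(h^\top V_t)$ from $V_0=0$. With the $\F_{t+1}$-measurable vector $S'_t=S_t+K_ty_t^\circ$,
\[
V_t=S_t'+\ell_{t+1}M_ty^\circ_t,\qquad V_{t+1}=S_t'+a_t+\ell_{t+1}y^\circ_{t+1}.
\]
Deleting $a_t$ changes the expected increment by $O(n|h|^2)$. Since $|\phi''|\le1$, deleting $S'_t$ from both terms then changes it by at most $|h|^2\E_j[|S_t'||\ell_{t+1}b_t|]=O(n|h|^2)$. What remains is
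\begin{equation}\label{eq:incr}
\E_j\big[f_{\eta_{t+1}}(h,y^\circ_{t+1})-f_{\eta_{t+1}}(h,M_ty^\circ_t)\big],\qquad f_j(h,y)=\E_j\phi(h^\top\ell_0y).
\end{equation}
The tail bound on $\ell_0$ gives $|\nabla_yf_j|\le C|h|^\kappa|y|^{\kappa-1}$, and symmetrically in $h$. We also have $|\phi(u)|\le2\min(|u|,u^2)$. Together with Assumption~\ref{as:tail}(a), these facts give
\[
f_j(h,y)=\int\phi(h^\top Uy)\nu_j(dU)+o(|h|^\kappa)
\]
locally uniformly in $y$. The bracket in \eqref{eq:incr} is at most $C|h|^\kappa(1+|y^\circ_t|)^{\kappa-1}$ in modulus, and the last factor is uniformly integrable. Moreover $(\eta_{t+1},M_ty^\circ_t,y^\circ_{t+1})\Rightarrow(\eta_1,M_0r_0,r_1)$. So \eqref{eq:incr} is $O(|h|^\kappa)$ for all $t$, and equals $\Psi(h)+o(|h|^\kappa)$ as $t\to\infty$ and $h\to0$. Summing over $t<n$ proves \eqref{eq:block}.

The function $\Psi$ is continuous and positively homogeneous of degree $\kappa$. Lemma~\ref{lem:pos} with $f(u)=1-\cos(h^\top u)$ and $\vartheta=1$ gives $\operatorname{Re}\Psi(h)\le0$. Under the lower tail bound on $\bar y_0$, the inequality is strict for $h\neq0$.

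\paragraph{Part (b): all blocks.} Put $\epsilon=\alpha^{1/\kappa}$ and $n=\lceil\alpha^{-\delta}\rceil$, where $0<\delta<2/\kappa-1$. Divide \eqref{eq:filter} by $\alpha^{1-1/\kappa}$ and split the sum into blocks of length $n$. In block $m\ge0$, freeze the weight at $(I-\alpha\Delta_\beta)^{mn}$, and replace the sum of the $\zeta_t$ by the shifted copy of $\tilde S_n$. The errors from both changes are sums of martingale differences. By \eqref{eq:basic} and \eqref{eq:block0}, the total error in $L^p$ is at most a constant times
\begin{equation}\label{eq:err1}
\alpha^{1+1/\kappa-2/p}+\epsilon\,\alpha^{1-1/p}n+\epsilon(\alpha n)^{-1/p}.
\end{equation}
Let $h_m=-\epsilon(I-\alpha\Delta_\beta^\top)^{mn}v$, so that $\sum_m|h_m|^s\le C\epsilon^s/(\alpha n)$ for fixed $v$ and $s>0$. The main term in \eqref{eq:block} does not depend on the label. We may therefore condition successively on the past of each block, starting with the latest. The characteristic function at $v$ becomes $\exp\sum_mn\Psi(h_m)$, up to an error
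\begin{equation}\label{eq:err2}
o(1)+O(\epsilon^pn^{-1/p}/\alpha+n\epsilon^2/\alpha).
\end{equation}
Each explicit term in \eqref{eq:err1} and \eqref{eq:err2} is a positive power of $\alpha$ when $p=\kappa$, and hence also when $p<\kappa$ is close enough to $\kappa$. Finally, $\sum_mn\Psi(h_m)$ is a Riemann sum converging to $\int_0^\infty\Psi(-e^{-u\Delta_\beta^\top}v)du$. L\'evy's continuity theorem finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:dh}}

\paragraph{An exact formula.} Let $w_t=\bT_{t:0}(\alpha)\mathbf e$, which is decomposable. By \eqref{eq:tri}, $\psi_j(w)=\E_j\psi_{\eta_1}(\bT_0(0)w)$. Hence
\[
\E\psi_{\eta_n}(w_n)=\sum_{t<n}\E I_t,\qquad I_t=\psi_{\eta_{t+1}}(\bT_t(\alpha)w_t)-\psi_{\eta_{t+1}}(\bT_t(0)w_t).
\]
Since $\psi_j(cw)=\log|c|+\psi_j(w)$, Lemma~\ref{lem:reg}(ii) gives $\psi_{\eta_n}(w_n)=\log|w_n|+O(1)$. By Lemma~\ref{lem:finite},
\[
\Gamma(\alpha)=\lim_{n\to\infty}\frac1n\sum_{t<n}\E I_t .
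\]
It suffices to show that $\alpha^{-\kappa}\E I_t\to\lambda$ as $\alpha\to0$ and $t\to\infty$ jointly.

We have $|\bT_t(\alpha)-\bT_t(0)|\le C\alpha$ and $D(\bT_t(0)w)\le CD(w)$. Lemma~\ref{lem:reg}(ii) therefore gives
\[
\alpha^{-\kappa}|I_t|\le C(1+D(w_t)/\alpha)^{\kappa-\vartheta}.
\]
By Lemma~\ref{lem:reg}(iii) with $s\in(\kappa-\vartheta,\kappa)$, these variables are uniformly integrable. It remains to find their limit in probability.

\paragraph{The potential near $\mathbf e$.} For fixed $Y$,
\begin{equation}\label{eq:pot}
\alpha^{-\kappa}\psi_j([\alpha Y])=\int\log|\det(I-UY)|\ \alpha^{-\kappa}\PP_j(\alpha\ell_0\in dU)\ \longrightarrow\ \int\log|\det(I-UY)|\,\nu_j(dU).
\end{equation}
To justify the limit, first remove the region $|U|\le\epsilon$, which contributes $O(\epsilon^{1-\kappa})$. Then truncate the logarithm at $\pm N$. The tail of $\ell_0$ controls the upper truncation, and Lemma~\ref{lem:reg}(i) controls the lower one. Both errors are $O(e^{-cN})$, uniformly in $\alpha$. Assumption~\ref{as:tail}(a) applies to what is left. By Lemma~\ref{lem:reg}(ii), the convergence is locally uniform in $Y$, and the limit satisfies \eqref{eq:hold}.

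For $\mu>0$, integration by parts gives $\int_0^\infty\log(1+r\mu)\kappa r^{-1-\kappa}dr=\pi\mu^\kappa/\sin\pi\kappa$. Continue analytically in $\mu$, take real parts, and pass to the negative axis by continuity. This yields
\[
\int_0^\infty\log|1+r\mu|\,\kappa r^{-1-\kappa}dr=\frac\pi{\sin\pi\kappa}|\mu|^\kappa\cos(\kappa\arg\mu),\qquad\mu\in\mathbb C .
\]
The integral of the absolute value is $O(|\mu|^\kappa)$, so Fubini's theorem identifies the limit in \eqref{eq:pot} with $\Phi_j(Y)$.

\paragraph{The direction of $w_t$.} Whenever possible, write $w_t$ as a multiple of $[\alpha R_t^\alpha]$. By Lemma~\ref{lem:reg}(iii), for large $N$ and small $\alpha$ this is possible with $|R^\alpha_t|\le N$, outside an event of probability $O(N^{-s})$. The recursion is
\[
R^\alpha_{t+1}=(M_tR_t^\alpha+B_t)\big(I-\alpha(A_t+K_tR^\alpha_t)\big)^{-1}.
\]
For fixed $k$ and $N$, on the event $|R^\alpha_{t-k}|\le N$ it gives $R^\alpha_t-R_t=M_{t:t-k}(R^\alpha_{t-k}-R_{t-k})+O(\alpha)$. Letting $\alpha\to0$, then $k\to\infty$, then $N\to\infty$ shows that $R^\alpha_t-R_t\to0$ in probability in our joint limit.

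When $R_t^\alpha$ is bounded, the vectors $\bT_t(\alpha)[\alpha R^\alpha_t]$ and $\bT_t(0)[\alpha R^\alpha_t]$ equal $[\alpha R^\alpha_{t+1}]$ and $[\alpha M_tR^\alpha_t+O(\alpha^2)]$, up to factors $1+O(\alpha)$. These factors are negligible because $\alpha=o(\alpha^\kappa)$. By \eqref{eq:pot},
\[
\alpha^{-\kappa}I_t-\big[\Phi_{\eta_{t+1}}(R_{t+1})-\Phi_{\eta_{t+1}}(M_tR_t)\big]\to0\quad\text{in probability}.
\]
The bracket is stationary with mean $\lambda$. This proves that $\Gamma(\alpha)/\alpha^\kappa\to\lambda$.

\paragraph{The sign.} If $\kappa<1/2$, every cosine in \eqref{eq:Phi} is at least $\cos\pi\kappa>0$. If $\sigma_j$ is symmetric, pair $\mu$ with $-\mu$. For $\varphi=|\arg\mu|$,
\[
\tfrac12\big[\cos\kappa\varphi+\cos\kappa(\pi-\varphi)\big]=\cos\tfrac{\kappa\pi}2\,\cos\kappa(\tfrac\pi2-\varphi)\ge\cos^2\tfrac{\kappa\pi}2>0 .
\]
In both cases, $\sum|\mu|^\kappa\ge|\Tr(\theta Y)|^\kappa$ gives $\Phi_j(Y)\ge c\int|\Tr(\theta Y)|^\kappa\sigma_j(d\theta)$. This is positive for $Y\ne0$, since $\nu_j$ is not carried by a hyperplane. Lemma~\ref{lem:pos} now proves (a). For (b), the only eigenvalue is $-\theta Y$, which gives the formula. Lemma~\ref{lem:pos} with $f(u)=\mathbf 1\{\pm u>1\}$ and $f(u)=\mathbf 1\{|u|>1\}$ gives $c_\pm\ge0$ and $c_++c_->0$. \qed

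\subsection{Proof of Theorem~\ref{thm:half}}

We use Beurling's estimate, in a form that follows from \cite[Theorem~III.67]{tsuji}. Let $u$ be continuous on $\{|z|\le\alpha_0\}$ and subharmonic inside. Suppose that $u\le N$, where $N>0$, and that $u\le0$ on a closed set $\mathcal S\subset[0,\alpha_0]$. Then, with an absolute constant $C$,
\begin{equation}\label{eq:beur}
u(z)\le CN\exp\Big(-\frac12\int_{\mathcal S\cap[|z|,\alpha_0]}\frac{d\alpha}\alpha\Big).
\end{equation}
Take a small $\alpha_0$ as in Lemma~\ref{lem:finite}. That lemma makes $\Gamma$ a uniform limit of continuous functions, so $\mathcal S=\{\alpha\in[0,\alpha_0]:\Gamma(\alpha)\le0\}$ is closed. It contains every $\alpha\in(0,\alpha_0]$ with $\gamma(\alpha)\le0$. If the theorem fails, there is thus $s\in(\kappa,1/2)$ such that the exponential in \eqref{eq:beur} is at most $C|z|^s$.

Let $P_n(z)=\langle\mathbf e,\bT_{n:0}(z)\mathbf e\rangle$ be the determinant of the upper left block of $T_{n:0}(z)$. It is a polynomial of degree at most $d_xn$, with $P_n(0)=1$ and $P_n'(0)=-X_n$, where
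\[
X_n=\sum_{0\le t<n}\Tr A_t+\sum_{0\le u<t<n}\Tr(K_tM_{t:u+1}B_u).
\]
We obtain a contradiction by showing that $n^{-1/s}X_n$ is both tight and not tight.

\paragraph{Tightness.} The function $z\mapsto\E\log|\bT_{n:0}(z)\mathbf e|$ is continuous, subharmonic and at most $Cn$ on the disc. By Lemma~\ref{lem:finite} it is at most $C$ on $\mathcal S$. So \eqref{eq:beur} bounds it by $C(1+n|z|^s)$. Since $|P_n(z)|\le|\bT_{n:0}(z)\mathbf e|$, Jensen's formula for the zeros $z_m$ of $P_n$ gives
\[
\E\sum_m\log^+(r/|z_m|)\le C(1+nr^s),\qquad r\le\alpha_0 .
\]
Put $r_n=n^{-1/s}$ and let $N>1$. For large $n$, the probability that some zero has modulus below $r_n/N$ is at most $C/\log N$. Also $\E\#\{m:|z_m|\le r\}\le C(1+nr^s)$ for all $r>0$; for $r>\alpha_0/e$ this follows from the degree. Hence
\[
\E\sum_{|z_m|\ge r_n/N}\frac1{|z_m|}\le C\int_{r_n/N}^\infty\frac{1+nr^s}{r^2}\,dr\le\frac{CN}{r_n}.
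\]
Since $X_n=\sum_m1/z_m$, the sequence $n^{-1/s}X_n$ is tight.

\paragraph{Failure of tightness.} The function $\Lambda$ is finite and convex, negative below $\kappa$ and nonnegative above it. So $\Lambda(s)>0$. By submultiplicativity, $\E|M_{k:0}|^s\ge ce^{k\Lambda(s)}$. Since $|M_{k:0}|\le C^k$, a dyadic decomposition gives, for each large $k$, a level $\tau\ge1$ such that
\[
q_k:=\PP(|M_{k:0}|>\tau)\ge c\,\tau^{-s}e^{k\Lambda(s)}/k .
\]
Let $m=\lceil1/q_k\rceil$ and $n=(m+2)k$. Then $n\le4k/q_k$, so $\tau n^{-1/s}\to\infty$ as $k\to\infty$. For $1\le l\le m$, let $E_l$ be the event that $\hat M_l=M_{(l+1)k:lk}$ has norm above $\tau$.

Fix $l$, and condition on $\eta_{lk}$ and on the noise in the window $[lk,(l+1)k)$. The noise before the window and the noise after it are then independent. The only terms of $X_n$ that involve both add up to $\Tr(\ell\hat M_lR)$, where
\[
R=\sum_{0\le u<lk}M_{lk:u+1}B_u,\qquad \ell=\sum_{(l+1)k\le t<n}K_tM_{t:(l+1)k}.
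\]
Following the decoupling idea of \cite{ctv}, resample each side independently. The alternating sum of the four resulting copies of $X_n$ is $\Tr((\ell-\ell')\hat M_l(R-R'))$.

As $k\to\infty$, the conditional laws of $R$ and $\ell$ converge, uniformly in $l$, to those of $R_0$ and $\ell_0$ given the respective labels. Fix a matrix $Q\ne0$. Under the limit laws, Assumption~\ref{as:nd} gives $Q(R-R')\ne0$ with positive probability, and hence $\Tr((\ell-\ell')Q(R-R'))\ne0$ with positive probability. By compactness, for large $k$ this trace exceeds $c$ in modulus with probability at least $c$, uniformly over $|Q|=1$ and the labels. A union bound over the four copies gives
\[
\PP(|X_n|>c\tau/4\mid E_l)\ge c/4 .
\]
Let $W=\sum_l\mathbf 1_{E_l}$. Then $1\le\E W\le2$. Also $\E W^2\le C$, because $\PP(E_l|\F_{lk})\le Cq_k$. By Cauchy--Schwarz,
\[
c/4\le\E\big[W\mathbf 1\{|X_n|>c\tau/4\}\big]\le C\,\PP(|X_n|>c\tau/4)^{1/2}.
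\]
Since $\tau n^{-1/s}\to\infty$, the sequence $n^{-1/s}X_n$ is not tight. \qed

\section{Deferred Proof of Lemma~\ref{lem:kesten}}

We use three published results. Condition (K) and the cone condition are unchanged by transposition.
\begin{enumerate}
\item Let $(M_t,Q_t)$ be bounded and i.i.d., with $M_t$ as in the lemma. If the stationary solution of $Y_{t+1}=M_tY_t+Q_t$ in $\R^{d_y}$ is nonconstant, then $t^\kappa\PP(Y_0/t\in\cdot)$ has a nonzero limit. The limit is symmetric when no proper convex cone is preserved. See \cite[Theorem~4.1]{goldie} for $d_y=1$ and \cite[Theorem~C]{glp} for $d_y\ge2$.
\item For $d_y\ge2$, there is a law on sequences whose density on the first $k$ terms is comparable to $|M_{k:0}|^\kappa$, uniformly in $k$, and under which the top Lyapunov exponent is simple \cite[Sections~2--3]{glp}. Under this law $s_2/s_1\to0$, so $\E\,s_2(M_{k:0})^\kappa\to0$. For $d_y=1$ we set $s_2=0$.
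\item Let $\kappa$ be a non-integer. If $t^\kappa\PP(\langle v,X\rangle>t)$ has a finite limit for every $v$, and some limit is nonzero, then $t^\kappa\PP(X/t\in\cdot)$ converges to a measure determined by these limits \cite{bdm}.
\end{enumerate}
The first result, applied to a nonconstant column of $R_0$ and to $R_0x+r_0$, gives the lower tail bounds. Now apply it to $\ell_0^\top v$ in reversed time. It shows that $\PP(|\ell_0|>t)\le Ct^{-\kappa}$, and that
\[
H(Y)=\lim_{t\to\infty}t^\kappa\PP(\Tr(\ell_0Y)>t)
\]
exists for rank-one $Y=yv^\top$. The support of the limit measure of $\ell_0^\top v$ spans a subspace invariant under $M_0^\top$. By irreducibility, $\bar H(Y)=H(Y)+H(-Y)$ is therefore positive. The elementary inequality
\begin{equation}\label{eq:split}
\PP(X+X'>t)\le\PP(X>(1-\delta)t)+\PP(|X'|>\delta t)
\end{equation}
shows that $H$ is continuous, so $\bar H(Y)\asymp|Y|^\kappa$ on rank-one matrices. Since $\ell_0=\ell^{(k)}+\ell_kM_{k:0}$ with $\ell^{(k)}$ bounded, we have $\E\bar H(M_{k:0}Y)=\bar H(Y)$. Thus $\E|M_{k:0}Y|^\kappa\asymp|Y|^\kappa$ uniformly in $k$. Taking columns extends this estimate to all matrices $Y$.

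For general $Y\neq0$, write $M_{k:0}Y=Y_k+Y_k'$, where $Y_k$ is a best rank-one approximation. Then $\E|Y_k|^\kappa\asymp|Y|^\kappa$, and $\E|Y'_k|^\kappa\to0$ by the second result. Apply \eqref{eq:split} in both directions, using the independence of $\ell_k$ and $M_{k:0}$. The upper and lower limits of $t^\kappa\PP(\Tr(\ell_0Y)>t)$ are both within $C\delta+C\delta^{-\kappa}\E|Y_k'|^\kappa$ of $\E H(Y_k)$. Letting $k\to\infty$ and then $\delta\to0$ shows that $H(Y)=\lim_k\E H(Y_k)$ exists and that $\bar H(Y)>0$. When no cone is preserved, $H$ is even. The third result now gives Assumption~\ref{as:tail}(a) and the symmetry. \qed

\section{Proof of Technical Lemmas}\label{app:techproof}

\subsection{Proof of Lemma~\ref{lem:pos}}
Test the identity $\ell_0=K_0+\ell_1M_0$ against bounded Lipschitz functions vanishing near $0$. Since $K_0$ is bounded, this shows that $\nu_j=\E_j[\nu_{\eta_1}\{U:UM_0\in\cdot\}]$ away from $0$. Hence $H_j(Y)=\E_jH_{\eta_1}(M_0Y)$. Let $Y_t^\circ=Y_t-M_{t:0}Y_0$ be the solution started from zero. Then
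\[
\E H_{\eta_n}(Y^\circ_n)=\sum_{t<n}\E\big[H_{\eta_{t+1}}(Y^\circ_{t+1})-H_{\eta_{t+1}}(M_tY^\circ_t)\big].
\]
By \eqref{eq:hold}, each bracket is at most $C(1+|Y^\circ_t|)^{\kappa-\vartheta}$ in modulus, so the brackets are uniformly integrable. The expectation in the lemma is therefore finite and equals $\lim n^{-1}\E H_{\eta_n}(Y_n^\circ)$. This proves nonnegativity.

In the last case, homogeneity and continuity give $H_j(Y)\ge c|Y|^\kappa$. For fixed $s\in(0,\kappa)$ and $t_0\le t\le e^{c'n}$, with $t_0$ and $n$ large and $c'$ small,
\[
\PP(|Y_n^\circ|>t)\ge\PP(|Y_n|>2t)-C\varrho^nt^{-s}\ge ct^{-\kappa}.
\]
Integrating gives $\E|Y_n^\circ|^\kappa\ge cn$, so the limit is positive. \qed

\subsection{Proof of Lemma~\ref{lem:anti}}
We first show that $Z_0(w)\ne0$ almost surely for each $w\ne0$. Suppose not. Let $k\ge1$ be the largest dimension of a subspace $W$ with $m(j,W):=\PP_j(W\subset\ker Z_0)>0$ for some $j$. The events for distinct subspaces of dimension $k$ are almost surely disjoint. So $m$ attains its maximum $m_*$ over such pairs, say at $(j,W)$.

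By \eqref{eq:tri}, $\PP_j(W\subset\ker Z_0\mid\F_t)=m(\eta_t,\bT_{t:0}(0)W)$. This martingale is at most $m_*$ and has mean $m_*$, so it is constant. It converges to an indicator, so $m_*=1$. This contradicts the linear independence of the minors.

If $w_n\to w$ on the unit sphere and $\delta_n\to0$, it follows that $\PP_j(|Z_0(w_n)|\le\delta_n)\to0$. Compactness gives the first claim. The second follows from the first and the convergence of $\bT_{k:0}(0)$ to $Z_0(\cdot)\mathbf e$. \qed

\subsection{Proof of Lemma~\ref{lem:finite}}
For unit $w,w'$ and $\bT=\bT_{k:0}(\alpha)$, we have $\dist(\bT w,\bT w')\le e^{\Theta}\dist(w,w')$, where
\[
\Theta=\log\frac{s_1(\bT)s_2(\bT)}{|\bT w||\bT w'|},\qquad|\Theta|\le Ck .
\]
At $\alpha=0$, the numerator is at most $e^{-ck}$ with probability tending to one. By Lemma~\ref{lem:anti}, the denominator is at least $e^{-ck/2}$ with probability tending to one, uniformly in $j,w,w'$. We can thus fix $k$ with $\E_j\Theta\le-1$ for all $j,w,w'$. For this $k$, $\Theta$ is uniformly Lipschitz in $\alpha$, so $\E_j\Theta\le-1/2$ on some interval $[0,\alpha_0]$. Since $\Theta$ is bounded, $\E_je^{\epsilon\Theta}\le1-\epsilon/4$ for a small $\epsilon\in(0,1)$. Iterating, and using $\dist\le\dist^\epsilon$,
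\[
\E_j\dist(\bT_{t:0}(\alpha)w,\bT_{t:0}(\alpha)w')\le C\varrho^t .
\]
The one-step growth $\log(|\bT_t(\alpha)w|/|w|)$ is uniformly Lipschitz for $\dist$. Summing over $t<n$ gives
\begin{equation}\label{eq:osc}
\big|\E_j\log|\bT_{n:0}(\alpha)w|-\E_j\log|\bT_{n:0}(\alpha)\mathbf e|\big|\le C\qquad(|w|=1).
\end{equation}
Let $v_n=\E\log|\bT_{n:0}(\alpha)\mathbf e|$. Conditioning on $\F_n$ and using \eqref{eq:osc} gives $|v_{n+m}-v_n-v_m|\le C$. Hence $|v_n-n\lim_mv_m/m|\le C$. For any linear map $\bT$, the average of $\log|\bT w|$ over the unit sphere is at least $\log|\bT|-C$. Averaging \eqref{eq:osc} over $w$ therefore identifies the limit as $\Gamma(\alpha)$. \qed

\subsection{Proof of Lemma~\ref{lem:reg}}
Write $w_k=\bT_{k:0}(0)w$. We first show that
\begin{equation}\label{eq:max}
\PP_j\big(\sup\nolimits_k|\ell^{(k)}|>t\big)\le Ct^{-\kappa}.
\end{equation}
At the first $k$ with $|\ell^{(k)}|>t$, choose unit vectors $v,y$ with $v^\top\ell^{(k)}y>t$. Then $v^\top\ell_0y=v^\top\ell^{(k)}y+v^\top\ell_kM_{k:0}y$ is an affine function of the entries of $\ell_k$. It equals $Z_k(\hat w)$ for an $\F_k$-measurable $\hat w\in\V$ with $|\hat w|\ge t$. By Lemma~\ref{lem:anti}, it exceeds $ct$ in modulus with conditional probability at least $1/2$. The tail bound on $\ell_0$ gives \eqref{eq:max}.

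If $D(w)\le1/2$, then $w=b[Y]$ with $|b|\ge1/2$ and $|Y|\le CD(w)$. Let $\tau=\inf\{k:|\ell^{(k)}Y|>1/2\}$. By \eqref{eq:max}, $\PP_j(\tau<\infty)\le CD(w)^\kappa$.

\paragraph{Part (i).} Let $p(\delta)$ be the supremum of $\PP_j(|Z_0(w)|\le\delta)$ over $j$ and unit decomposable $w$. Suppose that $D(w)\le1/2$. On $\{\tau=\infty\}$ we have $|Z_0(w)|\ge2^{-d_x-1}$. On $\{\tau<\infty\}$ we have $|w_\tau|\ge c|w_{\tau-1}|\ge c$. The strong Markov property gives
\begin{equation}\label{eq:loc}
\PP_j(|Z_0(w)|\le\delta)\le CD(w)^\kappa p(C\delta),\qquad\delta\le\delta_0:=2^{-d_x-2}.
\end{equation}
This also holds trivially when $D(w)>1/2$.

Apply \eqref{eq:loc} at time $k$ to $w_k/|w_k|$, and note that $|w_k|\ge C^{-k}$. For fixed $k$ and small $\delta$,
\[
p(\delta)\le C\sup_{j,w}\E_jD(w_k)^\kappa\;p(C^{k+1}\delta).
\]
By Lemma~\ref{lem:anti}, we can fix $k$ so that the prefactor is at most $1/2$. Iterating gives $p(\delta)\le C\delta^{3\vartheta}$ for some $\vartheta>0$, which we decrease until $2d_x\vartheta<\kappa$. Inserting this into \eqref{eq:loc} proves (i).

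\paragraph{Part (ii).} Part (i) and $|Z_0(w)|\le C(1+|\ell_0|)^{d_x}$ show that $\psi_j$ is bounded. We use the inequality
\begin{equation}\label{eq:log}
\big|\log|z|-\log|z'|\big|\le\vartheta^{-1}|z-z'|^\vartheta(|z|^{-\vartheta}+|z'|^{-\vartheta}).
\end{equation}
With Cauchy--Schwarz and (i), it gives $|\psi_j(w)-\psi_j(w')|\le Ch^\vartheta$. This suffices when $\rho:=D(w)+h>1/4$.

Otherwise $w=b[Y]$ and $w'=b'[Y']$, with $|b|,|b'|\ge1/2$, $|Y|+|Y'|\le C\rho$ and $|Y-Y'|+|b-b'|\le Ch$. The factors $b,b'$ contribute $O(h)$. Put $z=\det(I-\ell_0Y)$ and $z'=\det(I-\ell_0Y')$. Let $E=\{\rho|\ell_0|>c\}$ for a small $c$.

Off $E$, the logarithms of $|z|$ and $|z'|$ differ by at most $Ch|\ell_0|$, and $\E_j[|\ell_0|;E^c]\le C\rho^{\kappa-1}$. On $E$, we have $|z-z'|\le C(h/\rho)(\rho|\ell_0|)^{d_x}$. The tail bound on $\ell_0$ and part (i) give
\[
\E_j\big[(\rho|\ell_0|)^{2d_x\vartheta};E\big]\le C\rho^\kappa,\qquad\E_j\big[|z|^{-2\vartheta}+|z'|^{-2\vartheta};E\big]\le C\rho^\kappa .
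\]
By \eqref{eq:log} and Cauchy--Schwarz,
\[
|\psi_j(w)-\psi_j(w')|\le C\big(h+h\rho^{\kappa-1}+(h/\rho)^\vartheta\rho^\kappa\big)\le Ch^\vartheta\rho^{\kappa-\vartheta}.
\]

\paragraph{Part (iii).} Let $D(w)\le1/2$. On $\{\tau=\infty\}$, $w_k$ is a multiple of $[M_{k:0}Y(I-\ell^{(k)}Y)^{-1}]$, so $D(w_k)\le C|M_{k:0}|D(w)$. Thus, for all $k$,
\[
\E_jD(w_k)^s\le C\varrho^kD(w)^s+CD(w)^\kappa .
\]
Choose $\epsilon\le1/2$ with $C\epsilon^{\kappa-s}\le1/4$. By Lemma~\ref{lem:anti}, we can then fix $k$ with $C\varrho^k\le1/4$ and $\sup_{j,w}\E_jD(w_k)^s\le\epsilon^s/2$. Treating $D(w)\le\epsilon$ and $D(w)>\epsilon$ separately gives $\E_jD(w_k)^s\le\frac12D(w)^s$ for all decomposable $w$. Since $D(\bT_{k:0}(\alpha)w)\le D(w_k)+C\alpha$ and $s<1$,
\[
\E_jD(\bT_{k:0}(\alpha)w)^s\le\tfrac12D(w)^s+C\alpha^s .
\]
Finally, $D(\bT_{t:0}(\alpha)\mathbf e)\le C\alpha$ for $t<k$. Iterating the last display proves (iii). \qed

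\end{document}
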